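# Converse results for random projections of conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what must be true of a conic program if a Gaussian projection of its constraints preserves its infeasibility, or a given lower bound on its optimal value. We prove that the fraction of constraints needed is, up to universal constant factors, the mean cosine between two random dual certificates. Using formally real Jordan algebras, we deduce a condition on the problem data that is necessary and, up to an unavoidable logarithm of the rank of the algebra, sufficient. We then give a sharp spectral lower bound on the number of constraints needed to detect infeasibility.

## 1 Introduction

This paper is about the limits of Random Projections (RP) in Symmetric Conic Programming (SCP), which covers Linear (LP), Second-Order Cone (SOCP) and Semidefinite Programming (SDP). A RP replaces the $m$ equality constraints of a SCP by $d$ random linear combinations of them. Liberti, Poirion and Vu [12], extending the LP results of [18], gave sufficient conditions for the resulting relaxation to preserve infeasibility and to approximate the optimal value with high probability (whp). We study the converse question: *if a RP works on a given instance, what does this imply about the instance?*

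The experiments in [12] motivate the question. In the theory, $d$ is logarithmic in $m$ once the accuracy is fixed. Yet the infeasible test instances, which have $m=1000$, were reliably detected only when more than 700 constraints were kept. A sufficient condition cannot tell whether such behaviour is unavoidable.

For each instance, and each bound to be certified, the success probability passes from near 0 to near 1 as $d$ crosses a threshold $\delta$. We prove three results about $\delta$. None of them assumes nondegeneracy or dual attainment.

1. If $q$ is the mean cosine between two independent, uniformly random certificate directions, then $(m-1)q/3\le\delta\le 2mq$. This follows from an inequality valid for all open convex cones (Thm. 3.3).
2. If $d$ projected constraints suffice, then some dual certificate has the following property. After its slack is rescaled to the identity, the constraints are small outside a subspace of dimension $O(d)$. Conversely, this property implies that $O(d(1+\ln r))$ constraints suffice, where $r$ is the rank of the algebra (Thm. 4.4).
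3. Without a trace bound, no infeasible instance whose constraint matrix has condition number $\kappa$ is detected with substantially fewer than $m/(1+\kappa^2)$ constraints. The underlying bound is sharp to within $1/2$ for every list of singular values (Thm. 5.1).

The closest work is that of Vu, Liberti, Poirion, Roland and Takeda [17], on LP. They show that the objective loss is small when the constraint matrix is nearly of low rank compared with the slacks at a strictly feasible point. They also prove lower bounds under a hypothesis on the optimal multipliers. The two bounds meet under further conditions on the LP. Our second result shows that a rescaled low-rank structure is *forced* whenever the RP succeeds, for every instance and every symmetric cone. Dey and Xu [7] sharpen the guarantees of [12, 18] by generic chaining. Their results are upper bounds on the loss.

The existence of the threshold is known: it is a statistical dimension [1, 10]. See [4] for the use of this theory in optimization over random subspaces. Amelunxen, Lotz and Walvin [2] bound the statistical dimension of a linear image of a cone by condition numbers, which gives $m/(2\kappa^2)$ in item 3 for square invertible matrices. To our knowledge, the equivalences in items 1 and 2 are new.

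Throughout, a RP is a matrix $T\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries; we do not treat other distributions. We write $g$ for a standard normal vector, $\gamma$ for its law, $\varphi$ for its density, and $\gamma_K$ for $\gamma$ conditioned on $K$. The polar of a cone $C$ is $C^\circ$. We take the following term from [6].

**Definition 1.1.** The *Gaussian codimension* of a nonempty convex set $K\subseteq\mathbb R^m$ is $\mathsf{cd}(K)=\mathsf E\,\mathrm{dist}(g,K)^2$.

For a closed convex cone $C$, the number $\mathsf{cd}(C^\circ)$ is the statistical dimension of $C$. We need the following form of Gordon's theorem.

**Proposition 1.2.** *Let $C\neq\{0\}$ be a closed convex cone in $\mathbb R^m$, $\delta=\mathsf{cd}(C^\circ)$ and $u\ge0$. With probability at least $1-\exp(-u^2/2)$:*

*(a) if $\sqrt d\ge\sqrt\delta+1+u$, then $C\cap\ker T=\{0\}$;*

*(b) if $\sqrt d\le\sqrt\delta-1-u$, then $TC=\mathbb R^d$.*

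*Proof.* Put $w(U)=\mathsf E\max_{x\in U}g^\top x$. For compact sets $U,U'$ of unit vectors and a standard Gaussian matrix $G$, Gordon's inequality [10] states that
$$\mathsf E\min_{x\in U}\max_{z\in U'}z^\top Gx\ge w(U')-w(U).$$
For $\Omega=C\cap S^{m-1}$ we have $\sqrt\delta-1\le w(\Omega)\le\sqrt\delta$ by [1, Prop. 10.2]. Likewise $\sqrt d-1\le w(S^{d-1})\le\sqrt d$.

Hence $\min_{x\in\Omega}\|Tx\|$ has mean at least $u$ in case (a), and $\min_{\|z\|=1}\max_{x\in\Omega}z^\top Tx$ has mean at least $u$ in case (b). Both functions are 1-Lipschitz in $T$. By Gaussian concentration, the relevant one is positive with the stated probability. In case (b), this means that the convex cone $TC$ lies in no half-space. ∎

Sect. 2 defines certificates and the threshold. Sect. 3, 4 and 5 prove the three results in turn. Sect. 6 gives examples on the sharpness of the bounds.

## 2 SCPs and their certificates

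### 2.1 Jordan algebra notation

Let $(\mathbb J,\circ)$ be a formally real Jordan algebra (FRJA) of rank $r$, with unit $e$, cone of squares $\mathcal K$ and an associative inner product; see [8]. Each $x\in\mathbb J$ has a spectral decomposition $\sum_{j\le r}\lambda_jc_j$. This defines $\mathrm{tr}\,x=\sum_j\lambda_j$ and functions such as $|x|$ and $\exp x$. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\mathrm{int}\,\mathcal K$.

The cone $\mathcal K$ is self-dual. The quadratic representation $Q_xz=2x\circ(x\circ z)-x^2\circ z$ maps $\mathcal K$ into itself. For $s\succ0$, the map $Q_{s^{-1/2}}$ is an automorphism of $\mathcal K$ sending $s$ to $e$. In SDP it is $z\mapsto s^{-1/2}zs^{-1/2}$, and in LP it divides each $z_j$ by $s_j$.

### 2.2 Gaussian series in a FRJA

The next bound is well known for matrices [16]. We give a proof that covers all FRJAs.

**Lemma 2.1.** *Let $Z=\sum_ig_iZ_i$ with $Z_i\in\mathbb J$, let $\omega=\lambda_{\max}(\sum_iZ_i^2)$, and let $\zeta=\max(0,\lambda_{\max}(Z))$. Then $\mathsf E\zeta^2\le2(1+\ln r)\,\omega$.*

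*Proof.* Assume $\omega>0$, and let $f(x)=\mathrm{tr}\exp x$. Let $z=\sum_{j\le l}z_{jl}$ be the Peirce decomposition of $z$ in a Jordan frame of $x$. The formula for the Hessian of a spectral function [15] gives
$$D^2f(x)[z,z]=\sum_{j\le l}\frac{\exp\lambda_j-\exp\lambda_l}{\lambda_j-\lambda_l}\,\mathrm{tr}\,z_{jl}^2\le\sum_{j\le l}\frac{\exp\lambda_j+\exp\lambda_l}{2}\,\mathrm{tr}\,z_{jl}^2=\mathrm{tr}\big((\exp x)\circ z^2\big),$$
where the first quotient means $\exp\lambda_j$ if $\lambda_j=\lambda_l$.

For $\beta\ge0$ put $F(\beta)=\mathsf Ef(\beta Z)$. Gaussian integration by parts yields
$$F'(\beta)=\beta\sum_i\mathsf E\,D^2f(\beta Z)[Z_i,Z_i]\le\beta\omega F(\beta),$$
so $F(\beta)\le r\exp(\beta^2\omega/2)$. By Markov's inequality, $\mathsf{Prob}[\zeta^2>a]\le\min(1,r\exp(-a/(2\omega)))$. Integrating over $a>0$ gives the claim. ∎

### 2.3 The cone of certificates

Let $\mathbb Ax=(\langle A_i,x\rangle)_{i\le m}$, so that $\mathbb A^*y=\sum_iy_iA_i$. For $\theta>0$, the original and projected problems of [12] are
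$$\min\{\langle c,x\rangle\mid \mathbb Ax=b,\ \langle e,x\rangle\le\theta,\ x\succeq0\},\tag{$P$}$$
$$\min\{\langle c,x\rangle\mid T\mathbb Ax=Tb,\ \langle e,x\rangle\le\theta,\ x\succeq0\}.\tag{$P_T$}$$
We denote optimal values by $\mathsf v(\cdot)$, with $\mathsf v=+\infty$ for infeasible problems. Dualizing the equations of $(P)$ gives the continuous concave function
$$\ell(y)=b^\top y-\theta\max\big(0,\lambda_{\max}(\mathbb A^*y-c)\big).$$
The remaining constraints define a compact convex set. By the minimax theorem, $\mathsf v(P)=\sup_y\ell(y)$ and $\mathsf v(P_T)=\sup_z\ell(T^\top z)$.

Fix a level $t$ with $\ell(0)\le t<\mathsf v(P)$. Outside this range, whether $\mathsf v(P_T)>t$ does not depend on $T$. Detecting infeasibility is the special case $c=0$, $t=0$.

A *certificate* is a strictly feasible dual solution of value above $t$, that is, a pair $(y,\nu)$ with
$$\nu>0,\qquad s=c+\nu e-\mathbb A^*y\succ0,\qquad b^\top y-\theta\nu>t.$$
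We call $s$ its *slack*. A vector $y$ extends to a certificate exactly when $\ell(y)>t$. Define
$$Y_t=\{\tau y\mid\tau>0,\ \ell(y)>t\},\qquad\delta_t=\mathsf{cd}(Y_t).$$
The set $Y_t$ is a nonempty open convex cone that does not contain 0.

**Corollary 2.2.** *If $\sqrt d\ge\sqrt{\delta_t}+1+u$, then $\mathsf{Prob}[\mathsf v(P_T)>t]\ge1-\exp(-u^2/2)$. If $\sqrt d\le\sqrt{\delta_t}-1-u$, then $\mathsf{Prob}[\mathsf v(P_T)>t]\le\exp(-u^2/2)$.*

*Proof.* We have $\mathsf v(P_T)>t$ exactly when the row space of $T$ meets $Y_t$. Let $C=Y_t^\circ$. If the row space misses $Y_t$, separation gives a nonzero vector in $C\cap\ker T$. If $T^\top z\in Y_t$, then $z\ne0$ and $z\in(TC)^\circ$, so $TC\neq\mathbb R^d$. Now apply Prop. 1.2. ∎

## 3 The threshold and the average certificate

In this section $Y\subseteq\mathbb R^m$ is any nonempty open convex cone, and
$$\bar y=\mathsf E[\,g\mid g\in Y\,]\in Y$$
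is its Gaussian barycenter. Conditioning on a cone does not change the law of $\|g\|$, so $\mathsf E\|\xi\|^2=m$ for $\xi\sim\gamma_Y$.

We use three standard facts.

- For a Lipschitz map $F:\mathbb R^m\to\mathbb R^m$, integration by parts gives $\mathsf E[F(g)g^\top]=\mathsf E\,DF(g)$. The Gaussian Poincaré inequality gives $\mathrm{tr}\,\mathrm{Cov}\,F(g)\le\mathsf E\|DF(g)\|_{\mathrm F}^2$.
- The metric projection onto a closed convex set is 1-Lipschitz and is the gradient of a convex function.
- For a nonempty open convex set $K$, there is a 1-Lipschitz gradient $S$ of a convex function such that $S(g)\sim\gamma_K$. This is Caffarelli's contraction theorem [3, 9]. By [13], this *transport map* satisfies
$$\varphi(S(x))\det DS(x)=\gamma(K)\varphi(x)\quad\text{for almost every }x.\tag{1}$$

The Jacobians of metric projections and of transport maps are, almost everywhere, symmetric with eigenvalues in $[0,1]$.

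### 3.1 The upper bound

**Lemma 3.1.** *If $K\subseteq\mathbb R^m$ is nonempty, open and convex, and $\xi\sim\gamma_K$, then*
$$\mathsf{cd}(K)\le m-\mathsf E\|\xi\|^2+2\|\mathsf E\xi\|^2.$$

*Proof.* Let $S$ be the transport map and $H=DS(g)$. Since $S(g)\in K$ almost surely,
$$\mathsf{cd}(K)\le\mathsf E\|g-S(g)\|^2=m+\mathsf E\|\xi\|^2-2\,\mathsf E\,\mathrm{tr}H.\tag{2}$$
By the Poincaré inequality, $\mathsf E\,\mathrm{tr}H\ge\mathsf E\,\mathrm{tr}H^2\ge\mathsf E\|\xi\|^2-\|\mathsf E\xi\|^2$. ∎

### 3.2 The lower bound

We now show that transporting $g$ to the law $\gamma_Y$ costs at most three times as much as moving it to the nearest point of $\overline Y$. Let $S$ be the transport map of $Y$, and let $\Pi$ be the projection onto $\overline Y$. Put $H=DS$ and $R=D\Pi$. By Eq. (1), $H\succ0$ almost everywhere. Inside expectations, these maps are evaluated at $g$.

The next lemma comes from a first variation of the entropy, as in [11]. We perturb $S$ in the direction of $\Pi$, which is admissible because $Y$ is a convex cone.

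**Lemma 3.2.** *We have $\mathsf E\,\mathrm{tr}(H^{-1}R)\le\mathsf E[S^\top\Pi]$.*

*Proof.* For $\varepsilon>0$, the map $S_\varepsilon=S+\varepsilon\Pi$ is a Lipschitz gradient of a convex function, with values in $\overline Y$. Let $G$ be a Borel set of full measure on which $S$ and $\Pi$ are differentiable and Eq. (1) holds.

The map $S_\varepsilon$ is injective on $G$. Indeed, for distinct $x,x'\in G$, the function $a\mapsto(x'-x)^\top S_\varepsilon(x+a(x'-x))$ is nondecreasing and has positive derivative at 0. Its values at 0 and 1 therefore differ.

The area formula now gives
$$\int_G\varphi(S_\varepsilon)\det(H+\varepsilon R)\,dx=\gamma(S_\varepsilon(G))\le\gamma(\overline Y)=\gamma(Y).$$
By Eq. (1), this can be written as
$$\mathsf E\exp\Big(\ln\det(I+\varepsilon H^{-1}R)-\varepsilon S^\top\Pi-\tfrac{\varepsilon^2}2\|\Pi\|^2\Big)\le1.$$
Since $\exp a\ge1+a$, we obtain
$$\mathsf E\big[\varepsilon^{-1}\ln\det(I+\varepsilon H^{-1}R)\big]\le\mathsf E[S^\top\Pi]+\varepsilon m/2.$$
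The eigenvalues of $H^{-1}R$ are nonnegative. So the integrand on the left is nonnegative, and it tends to $\mathrm{tr}(H^{-1}R)$ as $\varepsilon\to0$. Fatou's lemma concludes the proof. ∎

**Theorem 3.3.** *For every nonempty open convex cone $Y$,*
$$\tfrac13\|\bar y\|^2\le\mathsf{cd}(Y)\le2\|\bar y\|^2.$$

*Proof.* The upper bound is Lemma 3.1 with $\mathsf E\|\xi\|^2=m$.

For the lower bound, put $\delta=\mathsf{cd}(Y)$ and $a=\mathsf E\,\mathrm{tr}(I-H)$. Since $\overline Y$ is a cone, $\Pi$ is orthogonal to $g-\Pi$. Hence
$$\mathsf E\,\mathrm{tr}R=\mathsf E[g^\top\Pi]=\mathsf E\|\Pi\|^2=m-\delta.$$
We have $H^{-1}\succeq2I-H$ and $\mathrm{tr}((I-H)(I-R))\le\mathrm{tr}(I-R)$. Therefore
$$\mathrm{tr}(H^{-1}R)\ge\mathrm{tr}R+\mathrm{tr}((I-H)R)\ge\mathrm{tr}R+\mathrm{tr}(I-H)-\mathrm{tr}(I-R).$$
Taking expectations and applying Lemma 3.2,
$$m-2\delta+a\le\mathsf E[S^\top\Pi]\le\tfrac12\big(\mathsf E\|S\|^2+\mathsf E\|\Pi\|^2\big)=m-\delta/2.$$
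Thus $a\le3\delta/2$. Finally, by the equality in Eq. (2),
$$\|\bar y\|^2=\|\mathsf E(S-g)\|^2\le\mathsf E\|S-g\|^2=2a\le3\delta.\qquad∎$$

**Corollary 3.4.** *Let $y,y'$ be independent and uniformly distributed on $Y_t\cap S^{m-1}$, and let $q_t=\mathsf E[y^\top y']$. Then*
$$(m-1)\,q_t/3\le\delta_t\le2m\,q_t.$$

*Proof.* Under $\gamma_{Y_t}$, the direction is uniform and independent of the length. So $\|\bar y\|^2=(\mathsf E\|g\|)^2q_t$, and $m-1\le(\mathsf E\|g\|)^2\le m$. ∎

By Cor. 2.2, a sequence of SCPs with $m\to\infty$ can therefore be projected to $o(m)$ constraints, keeping the bound $t$ with probability tending to 1, if and only if $q_t\to0$.

## 4 The structure of SCPs that can be projected

Consider a certificate $(y,\nu)$ with slack $s$, and a subspace $V\subseteq\mathbb R^m$ with orthonormal basis $(v_i)$. We measure the constraints in $V$ against the slack by
$$\omega(s,V)=\lambda_{\max}\Big(\sum_i\big(Q_{s^{-1/2}}\mathbb A^*v_i\big)^2\Big).$$
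The sum does not depend on the basis, and it can only decrease in the order $\preceq$ when $V$ shrinks.

In SDP, $\omega(s,V)$ is the least $\omega$ such that $\sum_i(\mathbb A^*v_i)s^{-1}(\mathbb A^*v_i)\preceq\omega s$. In LP, where $\mathbb A$ has columns $a_j$,
$$\omega(s,V)=\max_j\ \mathrm{dist}(a_j,V^\perp)^2/s_j^2.\tag{3}$$

We compare $\delta_t$ with the deterministic quantity
$$\Psi_t=\inf\big\{\mathrm{codim}\,V+\|y\|^2\,\omega(s,V)\big\},$$
where the infimum is over all certificates and all subspaces.

### 4.1 Sufficiency

Following the method of [5], we exhibit a point of $\overline{Y_t}$ near $g$.

**Proposition 4.1.** *We have $\delta_t\le1+2(1+\ln r)\Psi_t$.*

*Proof.* Fix $(y,\nu)$ and $V$. Let $g'$ be the orthogonal projection of $g$ onto $V\cap b^\perp$, and let $\zeta=\max(0,\lambda_{\max}(Q_{s^{-1/2}}\mathbb A^*g'))$.

For $\tau>\zeta$, the pair $(y+g'/\tau,\nu)$ is a certificate: its slack is $s-\mathbb A^*g'/\tau\succ0$, and its value is unchanged. Hence $\zeta y+g'\in\overline{Y_t}$. Since $g-g'$ is centered and independent of $\zeta$,
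$$\delta_t\le\mathsf E\|g-g'-\zeta y\|^2\le\mathrm{codim}\,V+1+\|y\|^2\,\mathsf E\zeta^2.$$
The result follows from Lemma 2.1. ∎

Guarantees of the kind given in [12] correspond to $V=\mathbb R^m$. Take a dual optimum $(y^*,\nu^*)$ and increase $\nu^*$ by $\eta>0$. This gives $s\succeq\eta e$ and lowers the value by $\theta\eta$. The identity $(Q_{s^{-1/2}}A_i)^2=Q_{s^{-1/2}}Q_{A_i}s^{-1}$ then shows that $\Psi_t\le\eta^{-2}\|y^*\|^2\lambda_{\max}(\sum_iA_i^2)$ for $t<\mathsf v(P)-\theta\eta$.

### 4.2 Necessity

A small threshold only says that a typical $g$ is close to some point of $Y_t$, which depends on $g$. We need a single certificate that can be perturbed in most directions. We obtain it by symmetrizing the cone around a multiple of its barycenter, in the spirit of Milman and Pajor [14].

**Lemma 4.2.** *Let $Y\subseteq\mathbb R^n$ be a nonempty open convex cone with barycenter $\bar y$. For $z\in Y$ put $K_z=\{w\mid z+w\in Y,\ z-w\in Y\}$. Then $\mathsf{cd}(K_{\sqrt2\bar y})\le\|\bar y\|^2$.*

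*Proof.* Let $\xi,\xi'\sim\gamma_Y$ be independent, and put $z=(\xi+\xi')/\sqrt2$ and $w=(\xi-\xi')/\sqrt2$. By rotation invariance, $(z,w)$ is a standard normal vector conditioned on $z\pm w\in Y$.

Given $z$, the law of $w$ is therefore $\gamma_{K_z}$, where $K_z$ is open, convex and symmetric about 0. Lemma 3.1 gives $\mathsf{cd}(K_z)\le n-\mathsf E[\|w\|^2\mid z]$. Since $\mathsf E\|w\|^2=n-\|\bar y\|^2$, we get $\mathsf E\,\mathsf{cd}(K_z)\le\|\bar y\|^2$.

The set $\{(z,w)\mid w\in K_z\}$ is convex. Hence $\mathrm{dist}(x,K_z)^2$ is convex in $z$ for each $x$, and so is $\mathsf{cd}(K_z)$. The claim follows from Jensen's inequality, as $\mathsf Ez=\sqrt2\bar y$. ∎

**Lemma 4.3.** *Let $B$ be a linear map from $\mathbb R^n$ to a FRJA, such that $Y=\{y\mid By\succ0\}$ is nonempty. Put $k=\|\bar y\|^2$ and $\bar s=B\bar y$. There is a subspace of codimension at most $4k$ whose orthonormal bases $(v_i)$ satisfy*
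$$\sum_i(Q_{\bar s^{-1/2}}Bv_i)^2\preceq8e.$$

*Proof.* Let $u(g)$ be the projection of $g$ onto the closure of $K_{\sqrt2\bar y}$. The matrix $M=\mathsf E[u(g)g^\top]=\mathsf E\,Du(g)$ is symmetric. By Bessel's inequality and Lemma 4.2,
$$\|I-M\|_{\mathrm F}^2\le\mathsf E\|g-u(g)\|^2\le k.$$
So at most $4k$ eigenvalues of $M$ are smaller than $1/2$. Let $v_i$ be orthonormal eigenvectors for the remaining eigenvalues $\mu_i\ge1/2$.

Put $X=Q_{\bar s^{-1/2}}Bu(g)$. Since $\sqrt2\bar s\pm Bu(g)\succeq0$, the eigenvalues of $X$ lie in $[-\sqrt2,\sqrt2]$, so $X^2\preceq2e$. Let
$$X_i=\mathsf E[(v_i^\top g)X]=\mu_i\,Q_{\bar s^{-1/2}}Bv_i.$$
The variables $v_i^\top g$ are orthonormal and the Jordan product is bilinear. Thus
$$0\preceq\mathsf E\Big(X-\sum_i(v_i^\top g)X_i\Big)^2=\mathsf EX^2-\sum_iX_i^2.$$
Hence $\sum_iX_i^2\preceq2e$, and the claim follows from $\mu_i^2\ge1/4$. ∎

**Theorem 4.4.** *For every SCP $(P)$ and every level $\ell(0)\le t<\mathsf v(P)$,*
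$$\frac{\Psi_t}{36}-2\ \le\ \delta_t\ \le\ 1+2(1+\ln r)\,\Psi_t.$$

*Proof.* By Prop. 4.1, only the left inequality remains. For $L>0$, define $B_L:\mathbb R^{m+2}\to\mathbb J\times\mathbb R^3$ by
$$B_L(y,\alpha,\beta)=\big(L\alpha c+L\beta e-\mathbb A^*y,\ \ b^\top y-L\beta\theta-L\alpha t,\ \ \alpha,\ \ \beta\big).$$
The cone $Y^L=\{B_L\succ0\}$ consists of the points $(\tau y,\tau/L,\tau\nu/L)$, where $\tau>0$ and $(y,\nu)$ is a certificate.

Each point of $Y_t\times\{0\}$ is thus a limit of points of $Y^L$ as $L\to\infty$. So, for $x\in\mathbb R^m$ and $x'\in\mathbb R^2$,
$$\limsup_{L\to\infty}\mathrm{dist}((x,x'),Y^L)^2\le\mathrm{dist}(x,Y_t)^2+\|x'\|^2.$$
These squared distances are at most $\|x\|^2+\|x'\|^2$. The reverse Fatou lemma gives $\limsup_L\mathsf{cd}(Y^L)\le\delta_t+2$.

Now fix $L$. Write the barycenter of $Y^L$ as $(\tau y,\tau/L,\tau\nu/L)$, and let $k$ be its squared norm, so that $\tau^2\|y\|^2\le k$. The $\mathbb J$-component of its image under $B_L$ is $\tau s$, where $s$ is the slack of $(y,\nu)$.

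Let $\hat V$ be the subspace given by Lemma 4.3, and let $V=\{v\in\mathbb R^m\mid(v,0,0)\in\hat V\}$. Then $\mathrm{codim}\,V\le4k$. Since $Q_{(\tau s)^{-1/2}}=\tau^{-1}Q_{s^{-1/2}}$, the $\mathbb J$-component of the inequality in Lemma 4.3 gives $\omega(s,V)\le8\tau^2$. By Thm. 3.3,
$$\Psi_t\le4k+8\tau^2\|y\|^2\le12k\le36\,\mathsf{cd}(Y^L).$$
Letting $L\to\infty$ completes the proof. ∎

**Corollary 4.5.** *(a) If $\mathsf{Prob}[\mathsf v(P_T)>t]\ge1/2$, then there are a certificate and a subspace with*
$$\mathrm{codim}\,V+\|y\|^2\omega(s,V)\le450\,d.$$
*(b) If this sum is at most $k$ for some certificate and subspace, where $k\ge1$, then $\mathsf{Prob}[\mathsf v(P_T)>t]\ge1-\exp(-d/8)$ for all $d\ge30k(1+\ln r)$.*

*Proof.* (a) Cor. 2.2 with $u=1.2$ gives $\sqrt{\delta_t}<\sqrt d+2.2\le3.2\sqrt d$. So $\Psi_t\le36(\delta_t+2)<450d$.

(b) We have $\delta_t\le3k(1+\ln r)\le d/10$ and $d\ge30$. So Cor. 2.2 applies with $u=\sqrt d/2$. ∎

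For LP, Eq. (3) makes part (a) concrete. If the RP succeeds with probability at least $1/2$, there are a certificate and a subspace $W$ of dimension at most $450d$ such that
$$\|y\|\,\mathrm{dist}(a_j,W)\le\sqrt{450d}\;s_j\qquad\text{for every column }a_j.$$
In words, each column is close to $W$ in proportion to its reduced cost $s_j$. An optimum $x^*$ of $(P)$ satisfies $\langle s,x^*\rangle<\mathsf v(P)-t$, and therefore
$$\mathsf v(P)-t\ \ge\ \frac{\|y\|}{\sqrt{450d}}\sum_jx_j^*\,\mathrm{dist}(a_j,W).$$

For SOCP, $r$ is twice the number of cones. With a bounded number of cones, of any dimensions, Thm. 4.4 determines $1+\delta_t$ up to a constant factor.

## 5 Infeasible instances

Self-duality gives a lower bound that involves no certificate. For a nonzero linear map $B$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\rho(B)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\sigma_1^2}.$$
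This lies between half the stable rank of $B$ and the stable rank itself.

**Theorem 5.1.** *For every nonzero linear map $B:\mathbb R^m\to\mathbb J$, we have $\mathsf{cd}(\{y\mid By\succeq0\})\ge\rho(B)$.*

*Proof.* Scale $B$ so that $\sigma_1=1$. Put $h=B(I+B^*B)^{-1}g$ and $p=B^*(|h|-h)$. If $By\succeq0$, then $p^\top y\ge0$, because $|h|-h\succeq0$. For every such $y$,
$$\|g-y\|^2\ge2p^\top(y-g)-\|p\|^2\ge-2p^\top g-\|p\|^2.$$
The element $|h|$ is an even function of $g$, while $h$ is odd, and the two have the same norm. Consequently
$$\mathsf E[-p^\top g]=\mathsf E[g^\top B^*h]=\rho(B),$$
$$\mathsf E\|p\|^2=\mathsf E\|B^*|h|\|^2+\mathsf E\|B^*h\|^2\le\mathsf E\|h\|^2+\mathsf E\|B^*h\|^2=\sum_i\frac{\sigma_i^2+\sigma_i^4}{(1+\sigma_i^2)^2}=\rho(B).$$
Minimizing over $y$ and taking expectations gives the result. ∎

**Corollary 5.2.** *(a) Suppose that $(P)$ is infeasible and that the map $\mathbb A_\theta x=\mathbb Ax-\langle e,x\rangle b/\theta$ is nonzero. The threshold for detecting infeasibility is at least $\rho(\mathbb A_\theta)$.*

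*(b) Suppose that $\mathbb A\neq0$ and $\sqrt d\le\sqrt{\rho(\mathbb A)}-1-u$. With probability at least $1-\exp(-u^2/2)$, the system $T\mathbb Ax=Tb$, $x\succeq0$ is feasible for all $b$ simultaneously.*

*Proof.* (a) Take $c=0$ and $t=0$. Every $y\in Y_0$ satisfies $-\mathbb A_\theta^*y=(b^\top y/\theta)e-\mathbb A^*y\succ0$. Apply Thm. 5.1 to $B=-\mathbb A_\theta^*$.

(b) The polar of $C=\overline{\mathbb A\mathcal K}$ is $\{y\mid-\mathbb A^*y\succeq0\}$. By Thm. 5.1 and Prop. 1.2(b), $TC=\mathbb R^d$ with the stated probability. The convex set $T\mathbb A\mathcal K$ is then dense, so it equals $\mathbb R^d$. ∎

If $\mathbb A$ has rank $m$ and condition number $\kappa$, then $\rho(\mathbb A)\ge m/(1+\kappa^2)$. A small $\kappa$, which favours solution retrieval in [12], thus obstructs the detection of infeasibility.

With orthonormal constraints and no trace bound, every infeasible instance needs at least $m/2-O(\sqrt m)$ projected constraints. A trace bound $\theta\ge\|b\|\,\|e\|$ changes little. In that case $\mathbb A_\theta^*$ has norm at most 2 and is an isometry on $b^\perp$, so the threshold is at least $(m-1)/5$.

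## 6 Sharpness of the bounds

### 6.1 The constants in Thm. 3.3

The constant 2 is best possible. Consider the cone
$$Y=\{(\tau,u,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^p\mid\|u\|<\tau\sqrt{N/p},\ \|v\|<\eta\tau\},$$
whose barycenter lies on the $\tau$-axis. Let $\eta\to0$ and then $N\to\infty$.

The density of $\tau$ under $\gamma_Y$ tends to a multiple of $\tau^p\exp(-\tau^2/2)\mathbf 1_{\{\tau>\sqrt p\}}$, which has mean $\sqrt p+O(1)$. Meanwhile $\mathsf{cd}(Y)$ tends to $p+\mathsf E(\sqrt p-g_1)_+^2=2p+O(1)$. So $\mathsf{cd}(Y)/\|\bar y\|^2$ approaches 2 as $p\to\infty$.

The orthant has ratio $\pi/4$, so the best lower constant lies in $[1/3,\pi/4]$. We have not determined it.

### 6.2 The logarithm in Thm. 4.4

Let $r\ge4$, and let $p\le\sqrt r$ be a positive integer. Take the infeasible LP with $c=0$, $\theta=1$ and the $r+1$ equations $0=p^{-1/2}$ and $x_j=0$ for $j\le r$. Its cone of certificates is
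$$Y_0=\{y\mid y_0>\sqrt p\,\max(0,y_1,\dots,y_r)\}.$$
The certificate $y=(2\sqrt p,0,\dots,0)$, $\nu=1$ has slack $e$. Taking $V=\mathbb R^{r+1}$ gives $\Psi_0\le4p$.

On the other hand, $Y_0^\circ$ contains the unit vector $(-1,p^{-1/2}\mathbf 1_J)/\sqrt2$ for every set $J$ of $p$ indices. Form $p$ disjoint blocks of $\lfloor r/p\rfloor$ indices, and let $J$ pick the largest coordinate of $g$ in each block. This gives
$$\delta_0\ge\frac p2\Big(\mathsf E\max_{j\le\lfloor r/p\rfloor}g_j\Big)^2\ge\mathcal C\,p\ln r$$
for a universal constant $\mathcal C>0$. The factor $\ln r$ therefore cannot be removed, even for large thresholds.

### 6.3 The spectral bound

Let $m\ge2$ and $1=\sigma_1\ge\dots\ge\sigma_m\ge0$. Take the second-order cone in $\mathbb R^m$ and $B=\mathrm{diag}(\sigma_i)$. Put $y_i=g_i/(1+\sigma_i^2)$ for $i\ge2$, and $y_1=(\sum_{i\ge2}\sigma_i^2y_i^2)^{1/2}$. Then $By\succeq0$, and
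$$\mathsf E\|g-y\|^2=1+\sum_{i\ge2}\frac{\sigma_i^2}{1+\sigma_i^2}=\rho(B)+\frac12.$$
Thm. 5.1 is thus sharp to within $1/2$ for every list of singular values.

## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
2. D. Amelunxen, M. Lotz, J. Walvin. Effective condition number bounds for convex regularization. arXiv:1707.01775.
3. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
4. C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. *Math. Program.* 200, 2023.
5. V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
6. *Convex-order minorants and Gaussian correlation inequalities.* arXiv:2612.29273.
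7. S. Dey, J. Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324.
8. J. Faraut, A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.
9. M. Fathi, N. Gozlan, M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. arXiv:1904.06053.
10. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
11. R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
12. L. Liberti, P.-L. Poirion, K. Vu. Random projections for conic programs. arXiv:2101.04182.
13. R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
14. V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* 152, 2000.
15. D. Sun, J. Sun. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* 33, 2008.
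16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
17. K. Vu, L. Liberti, P.-L. Poirion, M. Roland, A. Takeda. Rank transitions in randomly projected linear programs. arXiv:2612.27399.
18. K. Vu, P.-L. Poirion, L. Liberti. Random projections for linear programming. *Math. Oper. Res.* 43, 2018.
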